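# The price of a link function in model selection for Poisson processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, with Hellinger loss, of the intensity $s$ of a Poisson process when $\sqrt s$ is modelled by $g\circ t$, where $t$ ranges over a $D$-dimensional linear space. The link $g$ is known, nonnegative, continuous and nonconstant, with finitely many monotone pieces. For every such link we find the order of the minimax risk, in the worst case over the linear space and the reference measure. When $D\ge3$ and the expected number of points is bounded by $n\ge C(g)D$, this order is $D\,\Gamma_g(n/D)$ for an explicit function $\Gamma_g$. It follows that Birgé's risk bound for linear models extends to $g$ if and only if $g$ satisfies a doubling condition. This condition holds for the positive part and the absolute value. Adding a constant background to the positive part makes a factor $\log(n/D)$ unavoidable, and there is a smooth increasing link whose exact price is $\log\log(n/D)$. The upper bounds come from a model selection theorem which, for monotone links, also covers polynomial parametrizations.

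## 1. Introduction

The square root of an intensity is nonnegative, while the elements of a linear space usually change sign. A linear model therefore needs some map from $\mathbb R$ to $[0,+\infty)$ before it can produce intensities. This paper determines how the choice of that map affects the risk.

### 1.1. The framework

Let $\lambda$ be a $\sigma$-finite measure on $(\mathcal X,\mathcal E)$ and $\|\cdot\|_2$ the norm of $\mathbb L_2(\lambda)$. We observe a Poisson process $\Lambda=\sum_i\delta_{X_i}$ with finite mean measure $\mu=s\cdot\lambda+\mu^\perp$, where $\mu^\perp$ is orthogonal to $\lambda$. The loss is based on the distance

$$H^2(\mu,\mu')=\frac12\int\left(\sqrt{d\mu}-\sqrt{d\mu'}\right)^2 .$$

We identify an intensity $s$ with the measure $s\cdot\lambda$, so that $H^2(s,s')=\frac12\|\sqrt s-\sqrt{s'}\|_2^2$.

Birgé [7, Theorem 1] proved that, for any $D$-dimensional subspace $S$ of $\mathbb L_2(\lambda)$, some estimator satisfies

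$$\mathbb E_s\left[H^2(s,\hat s)\right]\le C\left[\inf_{t\in S}\|\sqrt s-t\|_2^2+D\right]\quad\text{for all } s, \tag{1.1}$$

and he extended this to countable families of spaces. The constant is universal, and the expected number of points does not appear.

To obtain nonnegative functions, he replaces $t$ by $t_+=t\vee0$ in Section 3.4 of [7] and, for neural nets, by $|t|$ in Section 3.3. Both operations can only bring $t$ closer to $\sqrt s$, sometimes much closer, but (1.1) does not record this gain. We ask for which functions $g$ one may replace $t$ by $g\circ t$ in (1.1), and what replaces $D$ when one may not.

### 1.2. Links and their modulus

**Definition 1.** A *link with $p$ pieces* is a continuous nonconstant function $g:\mathbb R\to[0,+\infty)$ such that $\mathbb R$ is the union of at most $p$ intervals on each of which $g$ is monotone.

For $c>0$ we measure the relative deviation of $g$ from $c$ by

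$$\phi_c=\frac{g-c}{g+c}\in[-1,1].$$

If $I$ is a compact interval, $aI$ denotes the interval with the same center and $a$ times its length $|I|$, and $\|\phi\|_I=\max_I|\phi|$. For $K\ge2$, let $\omega_g(K)$ be the smallest $\omega\ge0$ such that

$$\|\phi_c\|_{(1+1/K)I}\le K\left(\|\phi_c\|_I\vee\omega\right)\quad\text{for all } c>0\text{ and all compact intervals } I. \tag{1.2}$$

The function $\omega_g$ is nonincreasing and $\omega_g(K)\le1/K$. It measures how abruptly $g$ can move after staying almost constant on an interval. We set

$$\Gamma_g(x)=\inf_{K\ge2}\left\{\log K+x\,\omega_g^2(K)\right\}. \tag{1.3}$$

Then $\Gamma_g$ is nondecreasing and at least $\log 2$. Taking $K=2\sqrt x$ gives $\Gamma_g(x)\le\log(ex)$ for $x\ge1$. We also need

$$\delta_g=\sup\left\{\frac{g(a)-g(b)}{g(a)+g(b)}\;:\;a,b\in\mathbb R,\ g(a)>0\right\}\in(0,1],$$

which equals $1$ if $\inf g=0$ or $\sup g=+\infty$.

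### 1.3. The main result

Define

$$R_g(D,n)=\sup_{\mathcal X,\lambda,S}\ \inf_{\hat s}\ \sup\left\{\mathbb E_s\left[H^2(s,\hat s)\right]:\ \sqrt s=g\circ t,\ t\in S,\ \int s\,d\lambda\le n\right\},$$

where $S$ ranges over the linear spaces of measurable functions on $\mathcal X$ of dimension at most $D$.

**Theorem 1.** *Let $g$ be a link with $p$ pieces. For all $D\ge3$ and $n\ge D/\delta_g^2$,*

$$c_0\,D\,\Gamma_g(n/D)\le R_g(D,n)\le C(p)\,D\,\Gamma_g(n/D),$$

*where $c_0>0$ is universal and $C(p)$ depends only on $p$.*

We call $g$ *doubling* if there is a constant $B$ such that $\|\phi_c\|_{2I}\le B\|\phi_c\|_I$ for all $c$ and $I$.

**Corollary 1.** *For a link $g$, the following statements are equivalent.*

*(i) $g$ is doubling.*

*(ii) There is a constant $C(g)$ such that, for every $\lambda$ and every $S$ of dimension $D\ge1$, some estimator satisfies*

$$\mathbb E_s\left[H^2(s,\hat s)\right]\le C(g)\left[\inf_{t\in S}\|\sqrt s-g\circ t\|_2^2+D\right]\quad\text{for all } s. \tag{1.4}$$

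*(iii) $\sup_nR_g(3,n)<+\infty$.*

Section 4 gives the following orders, for $D\ge3$ and $n/D$ large.

| Link $g(v)$ | Order of $R_g(D,n)$ |
|---|---|
| $v_+$, $\ \lvert v\rvert$, $\ \sqrt{1+v^2}$ | $D$ |
| $\exp\left(\int_0^v e^{-1/\lvert y\rvert}dy\right)$ | $D\log\log(n/D)$ |
| $\sqrt{1+v_+^2}$, $\ 1+e^v$, $\ 1/(1+e^{-v})$ | $D\log(n/D)$ |

Thus a known constant background can be added to the intensities $t^2$ without changing the order of the risk. Adding it to the intensities $t_+^2$ costs a full logarithm.

### 1.4. A brief review of related work

The method of [7] requires models of finite metric dimension. We show in Section 4.1 that its general risk bound cannot give (1.4) for $g(v)=v_+$, even when $D=3$.

The $\rho$-estimators of Baraud, Birgé and Sart [3] and Baraud and Birgé [2] go beyond finite metric dimension by handling VC-subgraph classes, at the price of a logarithm. The result closest to ours is Theorem 1 of Baraud and Chen [4]. It concerns regression in exponential families, Poisson regression included, and covers monotone transforms of linear spaces. With $n$ observations its estimation term is of order $D[1+\log_+(n/D)]$, whatever the transform. For Poisson processes, Theorem 1 says for which links such a logarithm is needed and what should replace it for the others. Zhivotovskiy and Hanneke [17] studied a similar question for VC classes in classification. For monotone links, our doubling condition is a relative of the quasisymmetry condition of Beurling and Ahlfors [6], applied to $\log g$.

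Our estimator is a Poisson version of the $\rho$-estimator of [2]. Related tests for point processes appear in Baraud [1] and Sart [13]. The new ingredient in the upper bound is a local entropy estimate whose right-hand side does not involve the number of observed points. As in [7], we make no claim that the estimator can be computed efficiently.

### 1.5. Organization of the paper

Section 2 proves the lower bound. Section 3 establishes a model selection theorem and deduces Theorem 1 and Corollary 1. Section 4 contains the examples and an application to quadratic models. The entropy estimate is proved in Section 5.

## 2. The lower bound

### 2.1. Reduction to one block

Set $x=n/D\ge\delta_g^{-2}$. A *block* consists of a set $\{1,\dots,k\}$, a multiple $\sigma$ of the counting measure on it, and finitely many intensities $s_j=(g\circ t_j)^2$. We require that the $t_j$ be polynomials of degree at most two and that each $s_j$ have total mass at most $3x$.

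Suppose that the Bayes risk of a block, for the loss $H^2$ and the uniform prior, is at least $\rho$. Take $\lfloor D/3\rfloor$ disjoint copies of it, and let $S$ be the space of functions that are polynomials of degree at most two on each copy. Then $\dim S\le D$, and every intensity obtained by choosing one $s_j$ on each copy has mass at most $n$. Under the product prior the copies are independent, and the loss is additive over them. Hence

$$R_g(D,n)\ge\lfloor D/3\rfloor\rho\ge D\rho/5.$$

The lower bound in Theorem 1 therefore follows from the next lemma.

**Lemma 1.** *For $x\ge\delta_g^{-2}$, there is a block with Bayes risk at least $c_1\Gamma_g(x)$, where $c_1>0$ is universal.*

### 2.2. Proof of Lemma 1

Write $\Gamma=\Gamma_g(x)$, and let $Q_j$ be the law of the process with intensity $s_j$.

*The case $\Gamma<8$.* Choose values $y_1>y_2$ of $g$ with $(y_1-y_2)/(y_1+y_2)\ge\delta_g/\sqrt3$. Take $k=1$, $\sigma=(y_1-y_2)^{-2}$ and $s_j=y_j^2$. Both masses are at most $3\delta_g^{-2}\le3x$, and $H^2(s_1,s_2)=1/2$. The Hellinger affinity of $Q_1$ and $Q_2$ is $e^{-1/2}$ by [7, (1.6)], so $\int dQ_1\wedge dQ_2\ge1/(2e)$. The Bayes risk is thus at least

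$$\frac14H^2(s_1,s_2)\int dQ_1\wedge dQ_2\ge\frac1{16e}.$$

*The case $\Gamma\ge8$.* Put $K=e^{\Gamma-2}>256$. By (1.3), $x\omega_g^2(K)\ge2$, so (1.2) fails for $\omega=x^{-1/2}$. There are therefore $c>0$, an interval $I$ and $z\in(1+1/K)I$ such that

$$|\phi_c(z)|>K\eta,\qquad\text{where }\eta=\|\phi_c\|_I\vee x^{-1/2}.$$

Set $\delta=K\eta/3$, so that $\eta<\delta<1/3$. Moving $z$ towards $I$ and using continuity, we may assume that

$$|\phi_c(z)|=\delta,\qquad\|\phi_c\|_I\le3\delta/K,\qquad\delta^{-2}\le9x/K^2 .$$

Since $g-c=2c\phi_c/(1-\phi_c)$, we have $g\le2c$ on $I\cup\{z\}$, and

$$\tfrac32c\delta\le|g(z)-c|\le3c\delta,\qquad\|g-c\|_I\le9c\delta/K. \tag{2.1}$$

Let $z_0$ be the center of $I$, $k=\lfloor\sqrt K\rfloor\ge16$, and

$$\sigma=\frac{\log k}{360\,c^2\delta^2},\qquad t_j(i)=z_0+(z-z_0)\left[1-\frac{(i-j)^2}{k^2}\right]\quad(1\le i,j\le k).$$

Then $t_j(j)=z$. For $i\ne j$ we have $t_j(i)\in I$, because $(1+1/K)(1-1/k^2)\le1$. The mass of $s_j$ is at most

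$$4c^2\sigma k\le\frac{x\,k\log k}{10K^2}\le x,$$

so we have defined a block. Considering only the points $j$ and $j'$, we get from (2.1)

$$H^2(s_j,s_{j'})\ge\sigma c^2\delta^2=\frac{\log k}{360}\quad\text{for } j\ne j'.$$

Let $s_0=c^2$. The Kullback–Leibler divergence from $Q_j$ to $Q_0$ is

$$\sigma\sum_i\left[s_j\log\frac{s_j}{s_0}-s_j+s_0\right](i)\le\sigma\sum_i\frac{(s_j(i)-c^2)^2}{c^2}\le9\sigma c^2\delta^2\left[9+\frac{81k}{K^2}\right]\le\frac{\log k}4 .$$

By Fano's inequality, any estimator of $j$ has average error probability at least $1-1/4-(\log2)/\log k\ge1/2$. Apply this to the index of the $s_j$ closest to $\hat s$. When that index is wrong, the loss is at least $(\log k)/1440$. The Bayes risk is therefore at least $(\log k)/2880$. Finally, $\log k\ge\frac12\log K-\log2\ge\Gamma/4$. $\square$

## 3. Model selection with links

### 3.1. The model selection theorem

**Definition 2.** A *model with link $g$, dimension $D\ge1$ and degree $d\ge1$* is a set $F=\{g\circ t_\theta,\ \theta\in\mathbb R^D\}\cap\mathbb L_2(\lambda)$ of one of the following two types.

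- $d=1$ and $t_\theta=\sum_{j=1}^D\theta_j\varphi_j$ for measurable functions $\varphi_j$.
- $g$ is monotone and $t_\theta(x)$ is a polynomial of degree at most $d$ in $\theta$, whose coefficients are measurable functions of $x$.

The elements of a model are functions defined everywhere on $\mathcal X$.

**Theorem 2.** *Let $\{F_m,\ m\in\mathcal M\}$ be a finite or countable family of nonempty models, with dimensions $D_m$, degrees $d_m$ and links $g_m$ having at most $p$ pieces. Let $\Delta_m\ge0$ satisfy $\sum_me^{-\Delta_m}\le\Sigma<+\infty$. There is an estimator $\hat\mu$ such that, for every finite $\mu=s\cdot\lambda+\mu^\perp$ and every $q\ge1$,*

$$\mathbb E_\mu\left[H^q(\mu,\hat\mu)\right]\le C(p,q)(1+\Sigma)\left[\mu^\perp(\mathcal X)+\inf_{m\in\mathcal M}\left\{\inf_{w\in F_m}\|\sqrt s-w\|_2^2+D_m^\star+\Delta_m\right\}\right]^{q/2},$$

*where $D_m^\star=D_m\left[\Gamma_{g_m}(\mu(\mathcal X)/D_m)+\log d_m\right]$.*

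The estimator does not require knowledge of $\mu(\mathcal X)$. The proof rests on the following result, established in Section 5. We write $|y|$ for the Euclidean norm of $y\in\mathbb R^N$.

**Proposition 1.** *Let $K\ge2$ and $\omega\ge0$. Let $f_1,\dots,f_N:\mathbb R\to[-1,1]$ be continuous functions with at most $p$ monotone pieces such that*

$$\|f_i\|_{(1+1/K)I}\le K(\|f_i\|_I\vee\omega)\quad\text{for all compact intervals } I. \tag{3.1}$$

*Let $P_1,\dots,P_N$ be polynomials of degree at most $d$ on $\mathbb R^D$. Assume either that $p=1$, or that $d=1$ and the $P_i$ are linear forms. Set $y(\theta)=(f_i(P_i(\theta)))_{i\le N}$.*

*Let $r>0$ satisfy $r^2\ge N\omega^2$, and let $0<\varepsilon\le1$. If $M$ vectors $y(\theta)$ have norms at most $r$ and mutual distances at least $\varepsilon r$, then*

$$\log M\le C(p)\,D\log(dK/\varepsilon).$$

### 3.2. Comparing two candidates

In the rest of Section 3, until the end of the proof of Theorem 2, we write $n=\mu(\mathcal X)$ and $f=\sqrt s$. For nonnegative $u,w\in\mathbb L_2(\lambda)$ we set, with $0/0=0$,

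$$\ell(w)=\|f-w\|_2^2+\mu^\perp(\mathcal X),\qquad\psi_{u,w}=\frac{w-u}{w+u},\qquad T(u,w)=\int\psi_{u,w}\,d\Lambda-\frac{\|w\|_2^2-\|u\|_2^2}4 .$$

Thus $\ell(w)=2H^2(\mu,w^2\cdot\lambda)$ and $T(w,u)=-T(u,w)$.

**Lemma 2.** *We have $\mathbb E_\mu[T(u,w)]\le\frac54\ell(u)-\frac18\ell(w)$ and $\int\psi_{u,w}^2\,d\mu\le\ell(u)+\ell(w)$.*

*Proof.* Let $\psi=\psi_{u,w}$ and $v=(u+w)/2$. Pointwise,

$$\psi f^2-\frac{w^2-u^2}4=\psi(f-v)^2+\frac{(f-u)^2-(f-w)^2}2,\qquad(f-v)^2\le\frac34(f-u)^2+\frac38(f-w)^2,$$

and

$$|\psi|f\le\tfrac12|w-u|+|f-v|=|f-u|\vee|f-w|.$$

Integrate with respect to $\lambda$ and use $|\psi|\le1$. The measure $\mu^\perp$ adds at most $\mu^\perp(\mathcal X)$ to the left-hand side of each claimed inequality, and at least that much to its right-hand side. $\square$

**Lemma 3.** *There is $\kappa=\kappa(p)\ge1$ with the following property. Let $F'$ be a countable subset of a model with dimension $D$, degree $d$ and a link $g$ with $p$ pieces. For a nonnegative $u\in\mathbb L_2(\lambda)$, let*

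$$Z=\sup_{w\in F'}\left\{\int_{u>0}\psi_{u,w}\,d(\Lambda-\mu)-\frac1{16}\int_{u>0}\psi_{u,w}^2\,d\mu\right\}.$$

*Then, for all $K\ge2$ and $z\ge0$,*

$$\mathbb P_\mu\left[Z>\kappa\left(D\log(dK)+n\omega_g^2(K)+z\right)\right]\le e^{-z}.$$

*Proof.* We symmetrize while keeping a negative quadratic term, as in Liang, Rakhlin and Sridharan [12]. Put $V=D\log(dK)\ge\log2$, $\omega=\omega_g(K)$ and $\beta=1/128$. Define $\chi:[-1,1]\to[-2,2]$ by $\chi(y)-\beta\chi^2(y)=y$. This function is 2-Lipschitz and $|y|/2\le|\chi(y)|\le2|y|$. With $h_w=\chi(\psi_{u,w})\mathbb 1_{u>0}$ we obtain

$$Z\le\sup_{w\in F'}\left\{\int(h_w-\beta h_w^2)\,d\Lambda-\int(h_w+\beta h_w^2)\,d\mu\right\}.$$

By Jensen's inequality, replacing $\mu$ here by an independent copy $\Lambda'$ of $\Lambda$ can only increase the exponential moments of the right-hand side. The process $\Lambda+\Lambda'$ is Poisson with mean measure $2\mu$, and its points are assigned to $\Lambda$ or $\Lambda'$ by independent symmetric signs $\epsilon_i$. Let $x_1,\dots,x_N$ be its points in $\{u>0\}$. For all $a>0$, we then have $\mathbb E[e^{aZ}]\le\mathbb E[e^{aW}]$, where

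$$W=\sup_{y\in Y}\sum_{i=1}^N\left[\epsilon_i\chi(y_i)-\beta\chi^2(y_i)\right],\qquad Y=\{0\}\cup\left\{(\psi_{u,w}(x_i))_{i\le N},\ w\in F'\right\}.$$

We work conditionally on the $x_i$. If $w=g\circ t_\theta$, then $\psi_{u,w}(x_i)=\phi_{u(x_i)}(t_\theta(x_i))$. Proposition 1 therefore applies with $f_i=\phi_{u(x_i)}$. Let

$$U(r)=\sup_{y\in Y,\ |y|\le r}\ \sum_i\epsilon_i\chi(y_i).$$

This process has sub-Gaussian increments for the Euclidean distance. For $r^2\ge N\omega^2$, its entropy integral is at most $C(p)r\sqrt V$. The tail form of Dudley's bound [14, Theorem 8.1.6] gives a constant $C_1=C_1(p)\ge1$ such that

$$\mathbb P\left[U(r)>C_1r\left(\sqrt V+\sqrt z\right)\right]\le2e^{-z}.$$

Set $\gamma=\beta/(32C_1)$ and $r_0^2=V/\gamma^2+N\omega^2$. For $r\ge r_0$ we get $\mathbb P[U(r)>\beta r^2/16]\le2e^{-\gamma^2r^2}$.

Suppose that $U(2^lr)\le\beta4^lr^2/16$ for all $l\ge0$. Since $\sum_i\chi^2(y_i)\ge|y|^2/4$, every $y$ with $2^{l-1}r<|y|\le2^lr$, $l\ge1$, gives a nonpositive sum in the definition of $W$. Hence $W\le\beta r^2/16$. A union bound shows that

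$$\mathbb P\left[W>\beta r^2/16\right]\le4e^{-\gamma^2r^2}\quad\text{for } r\ge r_0.$$

By integration, the conditional expectation of $e^{\gamma^2W}$ is at most $2\exp(V+N\omega^2)$. As $N$ is Poisson with mean at most $2n$ and $\omega\le1$, we conclude that

$$\mathbb E\left[e^{\gamma^2Z}\right]\le\exp\left(2V+4n\omega^2\right).$$

Markov's inequality gives the result with $\kappa=4/\gamma^2$. $\square$

### 3.3. Proof of Theorem 2

The elements of $F_m$ are measurable with respect to a countably generated $\sigma$-field, which we can choose so that $\lambda$ remains $\sigma$-finite on it. Hence $F_m$ has a countable subset $F_m'$ that is dense for $\|\cdot\|_2$.

Fix an integer $k_0\ge1$ with $2\kappa e^{-2k_0}\le1/32$, and set

$$\omega_{m,k}=\omega_{g_m}(e^k)\le e^{-k},\qquad V_{m,k}=D_m(k+\log d_m)+k+\Delta_m .$$

A *candidate* is a triple $\alpha=(m,k,w)$ with $k\ge k_0$ an integer and $w\in F_m'$. We define

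$$\operatorname{pen}(\alpha)=\kappa\left[V_{m,k}+2\omega_{m,k}^2\|w\|_2^2\right],\qquad\Upsilon(\alpha)=\operatorname{pen}(\alpha)+\sup_{\alpha'}\left[T(w,w')-\operatorname{pen}(\alpha')\right]\ge0,$$

where $\alpha'=(m',k',w')$ runs over the candidates. Let $\hat\alpha=(\hat m,\hat k,\hat w)$ be the first candidate, in a fixed enumeration, with $\Upsilon(\hat\alpha)\le\inf\Upsilon+1$. Our estimator is $\hat\mu=\hat w^2\cdot\lambda$.

Fix a candidate $\alpha_0$ with function $u$. Let $Z_m$ be the variable of Lemma 3 for $u$ and $F_m'$, and put

$$\zeta=\sup_{m,k}\left[Z_m-\kappa\left(V_{m,k}+n\omega_{m,k}^2\right)\right]_+,\qquad\xi=\zeta+\Lambda(\{u=0\}).$$

Lemma 3 and a union bound give $\mathbb P_\mu[\zeta>\kappa z]\le\Sigma e^{-z}$. The variable $\Lambda(\{u=0\})$ is Poisson with mean at most $\ell(u)$. Therefore

$$\mathbb E_\mu\left[\xi^{q/2}\right]\le C(p,q)\left[\Sigma+(1+\ell(u))^{q/2}\right]. \tag{3.2}$$

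Let $\alpha=(m,k,w)$ be any candidate. On $\{u=0\}$ we have $0\le\psi_{u,w}\le1$, so this set contributes at most $\Lambda(\{u=0\})$ to $\int\psi_{u,w}\,d(\Lambda-\mu)$. Moreover $n\le2\|w\|_2^2+2\ell(w)$, which implies

$$\kappa\left(V_{m,k}+n\omega_{m,k}^2\right)\le\operatorname{pen}(\alpha)+\ell(w)/32 .$$

Together with Lemma 2, these facts give, simultaneously for all candidates,

$$T(u,w)-\operatorname{pen}(\alpha)\le2\ell(u)-\ell(w)/32+\xi. \tag{3.3}$$

In particular $\Upsilon(\alpha_0)\le\operatorname{pen}(\alpha_0)+2\ell(u)+\xi$. By the antisymmetry of $T$ and (3.3) again,

$$\Upsilon(\hat\alpha)\ge\operatorname{pen}(\hat\alpha)-T(u,\hat w)-\operatorname{pen}(\alpha_0)\ge\ell(\hat w)/32-2\ell(u)-\xi-\operatorname{pen}(\alpha_0).$$

It follows that

$$\ell(\hat w)/32\le4\ell(u)+2\operatorname{pen}(\alpha_0)+2\xi+1. \tag{3.4}$$

Given $m$, $u\in F_m'$ and $K\ge2$, take $\alpha_0=(m,k_0\vee\lceil\log K\rceil,u)$. Since $\|u\|_2^2\le2n+2\ell(u)$ and $\omega_{g_m}$ is nonincreasing,

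$$\operatorname{pen}(\alpha_0)\le C(p)\left[D_m\log(d_mK)+n\omega_{g_m}^2(K)+\Delta_m+\ell(u)\right].$$

Raise (3.4) to the power $q/2$, apply (3.2), and optimize over $K$, $u$ and $m$. Additive constants are absorbed because $D_m^\star\ge\log2$. $\square$

### 3.4. Proofs of Theorem 1 and Corollary 1

The upper bound in Theorem 1 is Theorem 2 for a single model with $d=1$, $\Delta=0$ and $q=2$, since $\Gamma_g$ is nondecreasing. The lower bound was proved in Section 2.

If $g$ is doubling with constant $B$, then $\omega_g(B\vee2)=0$ and $\Gamma_g\le\log(B\vee2)$. Thus (i) implies (ii) by Theorem 2. Clearly (ii) implies (iii).

If (iii) holds, Theorem 1 shows that $\Gamma_g(x)<A$ for some constant $A$ and all $x$. By (1.3) and the monotonicity of $\omega_g$, we get $x\omega_g^2(e^A)\le A$ for all $x$. Hence (1.2) holds with $K=e^A$ and $\omega=0$. Applying it $\lceil K\rceil$ times gives (i), because $(1+1/K)^{\lceil K\rceil}\ge2$. $\square$

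## 4. Applications

We shall use the identity $\phi_c=\tanh\left(\frac12\log(g/c)\right)$, which implies

$$\tfrac13\left(1\wedge|\log(g/c)|\right)\le|\phi_c|\le1\wedge|\log(g/c)|. \tag{4.1}$$

### 4.1. Links that cost nothing

Let $g=P_+$ be nonconstant, where $P$ is a polynomial of degree $l$. If $\eta=\|\phi_c\|_I\le1/3$, then $|P-c|\le3c\eta$ on $I$. Chebyshev's extremal inequality gives $|P-c|\le4^l\cdot3c\eta$ on $2I$, hence $\|\phi_c\|_{2I}\le3\cdot4^l\eta$. This bound is trivial when $\eta>1/3$, so $g$ is doubling.

By (4.1), any positive power of a doubling link is doubling. Therefore (1.4) holds, with a universal constant, for $v_+$, $|v|$ and $\sqrt{1+v^2}$. Since $\|\sqrt s-t_+\|_2\le\|\sqrt s-t\|_2$, Theorem 2 for the link $v_+$ strengthens Theorem 1 of [7] for $\sigma$-finite $\lambda$.

**Remark.** This strengthening cannot be deduced from Theorem 3 of [7], whatever discrete models $S_m$ and parameters $\eta_m$ are used there. Let $S$ be the space of quadratic polynomials on $[0,1]$, with Lebesgue measure. For each $n$, infinitely many intensities $t_+^2$ with $t\in S$ have mass $n$ and disjoint supports. They are at mutual distance $\sqrt n$. Under the assumptions of that theorem, only finitely many $\eta_m$ lie below any given level, and each $S_m$ has finitely many points in any ball. The quantity $\inf_m\{H(s,S_m)+\eta_m\}$ appearing in its risk bound is thus unbounded on $\{t_+^2,\ t\in S\}$.

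### 4.2. Links that cost a logarithm

Suppose that a link $g$ has a finite positive limit $c$ at $+\infty$; the case of $-\infty$ is symmetric. Choose $z$ with $\delta=|\phi_c(z)|>0$. Given $K$, take $I=[a,b]$, with $a>z$ so large that $|\phi_c|<\delta/K$ on $[a,+\infty)$, and $b$ so large that $z\in(1+1/K)I$. Then (1.2) forces $\omega_g(K)\ge\delta/K$, so that

$$\tfrac12\log(\delta^2x)\le\Gamma_g(x)\le\log(ex)\quad\text{for } x\ge1.$$

Hence $R_g(D,n)$ is of order $D\log(n/D)$ for $D\ge3$ and $n/D$ large. This covers every monotone link that is bounded, and every monotone link that is bounded away from zero.

### 4.3. A link that costs an iterated logarithm

**Proposition 2.** *Let $g=e^G$, where $G(v)=\int_0^ve^{-1/|y|}\,dy$. For $K$ large enough,*

$$e^{-K^2}\le\omega_g(K)\le e^{-K/2}.$$

*Consequently $\Gamma_g(x)$ is of order $\log\log x$ as $x\to+\infty$.*

*Proof.* For a nondegenerate interval $I$, set $I^*=(1+1/K)I$, $b=\max_I|v|$ and $l=|I|/(2K)\le b/K$. Then

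$$\int_{I^*\setminus I}G'\le2l\,e^{-1/(b+l)}\qquad\text{and}\qquad\int_IG'\ge l\,e^{-1/(b-l)}.$$

If $b<1/K$, the first integral is at most $e^{-K/2}$. If $b\ge1/K$, it is at most $2e^3$ times the second one, because $2l/(b^2-l^2)\le3/(Kb)$. In both cases,

$$\|G-\log c\|_{I^*}\le(1+4e^3)\|G-\log c\|_I+e^{-K/2}.$$

With (4.1), this proves the upper bound for large $K$.

For the lower bound, take $c=1$ and $I=[-b,b]$ with $b=K^{-2}$. Then $\|\phi_1\|_I\le e^{-K^2}$, while

$$G\big((1+1/K)b\big)\ge\frac b{2K}\exp\left[-\frac{K^2}{1+1/(2K)}\right]\ge\frac{e^{K/3}}{2K^3}\,e^{-K^2}.$$

By (4.1), inequality (1.2) fails for $\omega=e^{-K^2}$ when $K$ is large.

The choice $K=\log x$ now gives $\Gamma_g(x)\le\log\log x+1$ for large $x$. Conversely, if $K\le\frac12\sqrt{\log x}$, the monotonicity of $\omega_g$ gives $x\omega_g^2(K)\ge\sqrt x$. For the other values of $K$, we have $\log K\ge\frac12\log\log x-\log2$. $\square$

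### 4.4. Polynomial and quadratic models

The link $\sqrt{v_+}$ is monotone and doubling. Theorem 2 therefore has the following consequence.

**Corollary 2.** *Let $t_\theta(x)$ be a polynomial of degree at most $d\ge1$ in $\theta\in\mathbb R^D$, with measurable coefficients. Let $\Theta\neq\emptyset$ be the set of $\theta$ for which $t_\theta$ is nonnegative and integrable. Some estimator satisfies, for a universal constant $C$,*

$$\mathbb E_s\left[H^2(s,\hat s)\right]\le C\left[\inf_{\theta\in\Theta}H^2(s,t_\theta)+D\log(2d)\right]\quad\text{for all } s.$$

No identifiability or regularity assumption is needed. Here are two cases with $d=2$.

- In Poisson phase retrieval, $s(x)=|\langle a(x),z\rangle|^2$ with $z\in\mathbb C^k$. The intensity can be estimated with risk at most $Ck$, for every design $a$ and every total mass. For the different problem of recovering $z$ under random designs, see Huang, Li and Needell [11].
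- For a $k\times k$ array of independent Poisson variables whose matrix of means has rank at most $l$, the risk is at most $Ckl$, without any bound on the entries.

## 5. The local entropy bound

Covering bounds for VC classes, or for polynomial images as in Zhang and Kileel [16], would introduce a logarithm of $N$ in Proposition 1. We avoid it by showing that the vectors of a large subfamily can be distinguished using a small common set of coordinates.

### 5.1. Two combinatorial lemmas

The first lemma uses random sampling in the manner of Clarkson and Shor [8]. It is needed only when $p>1$.

**Lemma 4.** *Let $(v_j)$ be a finite family of linear forms on $\mathbb R^D$ and $(J_j)$ compact intervals of positive length. Let $L\ge2D$ and $a\ge16$ be integers. Let $\Theta\subset\mathbb R^D$ be a nonempty finite set such that each $\theta\in\Theta$ satisfies $v_j(\theta)\in J_j$ for all but at most $L$ indices.*

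*Then there are $\theta_0\in\Theta$ and $\Theta'\subset\Theta$, with $|\Theta'|\ge a^{-D}|\Theta|$, such that each $\theta\in\Theta'$ satisfies $|v_j(\theta-\theta_0)|\le16|J_j|/a$ for all but at most $(a-1)L$ indices.*

*Proof.* Put $\tau=16/a$. Say that $j$ *splits* $\theta$ and $\theta'$ if $|v_j(\theta-\theta')|>\tau|J_j|$, and that two points are *far* if more than $(a-1)L$ indices split them. It suffices to show that $\Theta$ does not contain $a^D$ pairwise far points. Indeed, we can then take a maximal pairwise far subset and apply the pigeonhole principle.

Suppose that such points exist. Keep each index independently with probability $D/L\le1/2$. Say that $\theta$ *survives* if $v_j(\theta)\in J_j$ for all kept indices. This has probability at least $(1-D/L)^L\ge4^{-D}$. The probability that no kept index splits a given pair is at most $e^{-(a-1)D}\le a^{-2D}$.

For some outcome, the number of survivors minus the number of unsplit pairs is therefore at least $(a/4)^D-1/2$. Delete one point from each unsplit pair. At least $(4/\tau)^D-1/2>(3/\tau)^D$ survivors remain. Their mutual distances for the seminorm $\max_{j\text{ kept}}|v_j(\cdot)|/|J_j|$ lie in $(\tau,1]$. A comparison of volumes allows at most $(1+2/\tau)^D\le(3/\tau)^D$ such points, a contradiction. $\square$

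The second lemma combines Auerbach's maximal determinant argument with the small dimension of spaces of polynomials. The latter is used to control maxima in Barvinok [5].

**Lemma 5.** *Let $(w_j)$ be a finite family of polynomials of degree at most $d$ on $\mathbb R^D$, let $L\ge1$ be an integer, and set $h=\binom{D+dL}D$. There is a family $\mathcal A$ of at most $h$ sets of indices, each of cardinality at most $L$, with the following property. If $|w_j(\theta)|>1$ for at most $L$ indices, then some $A\in\mathcal A$ satisfies*

$$\prod_{j\notin A}\left(|w_j(\theta)|\vee1\right)\le h.$$

*Proof.* The polynomials $W_A=\prod_{j\in A}w_j$ with $|A|\le L$, including $W_\emptyset=1$, span a space of dimension at most $h$. Among the bases formed of such polynomials, choose one, $\{W_A,\ A\in\mathcal A\}$, whose determinant relative to a fixed basis has the largest absolute value. By Cramer's rule, each $W_B$ with $|B|\le L$ has all its coordinates in $[-1,1]$ in the chosen basis.

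Take $B=\{j:|w_j(\theta)|>1\}$. For some $A\in\mathcal A$,

$$|W_B(\theta)|\le h|W_A(\theta)|\le h|W_{A\cap B}(\theta)|.$$

Dividing by $|W_{A\cap B}(\theta)|$ gives the result. $\square$

We also use Warren's theorem [15], in the form given by Goldberg and Jerrum [10]: a family of $k\ge D$ polynomials of degree at most $d$ on $\mathbb R^D$ takes at most $(8edk/D)^D$ sign patterns in $\{-1,0,1\}^k$.

### 5.2. Proof of Proposition 1

Let $\Theta$ be a set of $M$ parameters giving the $M$ vectors. We may assume that $x=(\log M)/D\ge1$. Set

$$b=12K\log M,\qquad L=\left\lceil32K^{2p}b/\varepsilon^2\right\rceil\ge2D,\qquad a=\lceil128pK\rceil .$$

**Step 1: sampling thresholds.** This step is a localized form of Dudley's extraction argument [9]. A *mark* is a pair $(i,z)$ with $1\le i\le N$ and $0<|z|\le1$. Let $\nu$ be the product of the counting measure and the measure $2|z|\,dz$. We say that

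- $\theta$ *crosses* $(i,z)$ if $y_i(\theta)/z>1$;
- $\theta$ *approaches* $(i,z)$ if $K^p(|y_i(\theta)|\vee\omega)>|z|$.

For distinct $\theta,\theta'\in\Theta$ with vectors $y,y'$, the marks crossed by exactly one of them have measure

$$\sum_i\big|\,y_i|y_i|-y_i'|y_i'|\,\big|\ge\tfrac12|y-y'|^2\ge\tfrac12\varepsilon^2r^2 .$$

The marks approached by $\theta$ have measure at most $2K^{2p}(|y|^2+N\omega^2)\le4K^{2p}r^2$.

Draw a Poisson process of marks with mean measure $4b(\varepsilon r)^{-2}\nu$. The numbers of its points in these two sets have means at least $2b$ and at most $L/2$ respectively. By Chernoff's bounds, the first number is at most $b$ with probability at most $e^{-b/4}$, and the second exceeds $L$ with probability at most $e^{-L/6}\le e^{-b/4}$. Since $M^2e^{-b/4}<1$, there is a finite family of marks $(i_j,z_j)$ such that:

(a) for any two distinct points of $\Theta$, more than $b$ marks are crossed by exactly one of them;

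(b) each point of $\Theta$ approaches at most $L$ marks.

Write $v_j=P_{i_j}$, fix a compact interval $I_0$ containing all the values $v_j(\theta)$ for $\theta\in\Theta$, and set

$$E_j=\left\{v\in I_0:\ K^p\left(|f_{i_j}(v)|\vee\omega\right)\le|z_j|\right\}.$$

Each $E_j$ is a union of at most $p$ disjoint compact intervals. By (b), each $\theta\in\Theta$ satisfies $v_j(\theta)\in E_j$ with at most $L$ exceptions.

**Step 2: removing large gaps.** Let $E$ be a union of at most $p$ disjoint compact intervals, with convex hull $J$. Call $E$ *tight* if each of its gaps has length at most $|J|/(4pK)$. The empty set and single intervals are tight.

If some $E_j$ are not tight, then $p>1$, so the $v_j$ are linear forms. Apply Lemma 4 to these indices, with $J_j$ the convex hull of $E_j$. Replace $\Theta$ by $\Theta'$, and replace each of these $E_j$ by

$$E_j\cap\left[v_j(\theta_0)-16|J_j|/a,\ v_j(\theta_0)+16|J_j|/a\right].$$

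This window has length at most $|J_j|/(4pK)$, so it cannot meet $E_j$ on both sides of its largest gap. Each modified set thus loses at least one component. The bound on the number of exceptions is multiplied by $a$.

After at most $p-1$ such rounds, all the sets are tight. We still denote them by $E_j$; they are subsets of the original ones. We are left with $\Theta_1\subset\Theta$ such that $|\Theta_1|\ge a^{-pD}M$, and each $\theta\in\Theta_1$ satisfies $v_j(\theta)\in E_j$ with at most $L_1=a^pL$ exceptions.

We claim that, if $E_j\ne\emptyset$ and $J_j$ is its convex hull, then

$$\|f_{i_j}\|_{(1+1/K)J_j}\le|z_j|. \tag{5.1}$$

The gaps have total length at most $|J_j|/2$, so some component $I$ of $E_j$ has length at least $|J_j|/(2p)$. For any interval $I'\supset I$, the dilate $(1+1/K)I'$ extends $I'$ on both sides by at least $|J_j|/(4pK)$. This is enough to cover an adjacent gap.

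On $E_j$ we have $|f_{i_j}|\vee\omega\le K^{-p}|z_j|$. Starting from $I$, each use of (3.1) extends this bound across one gap and the next component, at the cost of a factor $K$. After at most $p-1$ uses we get $\|f_{i_j}\|_{J_j}\vee\omega\le|z_j|/K$. One more use gives (5.1).

**Step 3: finding a small common set of marks.** For each $j$, there is a polynomial $w_j$ of degree at most $d$ such that, for $\theta\in\Theta_1$,

$$v_j(\theta)\in E_j\ \Longrightarrow\ |w_j(\theta)|\le1,\qquad\quad\theta\text{ crosses }(i_j,z_j)\ \Longrightarrow\ |w_j(\theta)|\ge1+1/K .$$

If $|J_j|>0$, compose $v_j$ with an affine map from $J_j$ onto $[-1,1]$ and use (5.1). If $E_j$ is a single point $v$, take a large enough multiple of $v_j-v$; this works by (5.1) and the finiteness of $\Theta_1$. If $E_j$ is empty, take $w_j=2$.

Apply Lemma 5 with $L_1$ in place of $L$, and note that

$$h=\binom{D+dL_1}D\le\Pi,\qquad\text{where }\Pi=\left(16\,e\,p\,d\,L_1/D\right)^D .$$

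We obtain a set $A$ of at most $L_1$ marks and a set $\Theta_2\subset\Theta_1$ with $|\Theta_2|\ge|\Theta_1|/h$, each point of which crosses at most

$$\frac{\log h}{\log(1+1/K)}\le2K\log h$$

marks outside $A$.

**Step 4: counting.** We show that

$$M\le a^{pD}\,\Pi^2. \tag{5.2}$$

This is clear if $h\ge M$. Otherwise $4K\log h<b$, and (a) implies that distinct points of $\Theta_2$ cross distinct subsets of $A$.

The set $\{v:f_{i_j}(v)/z_j>1\}$ is a union of at most $p$ intervals. Whether $\theta$ crosses the $j$th mark is therefore determined by the signs of at most $2p$ polynomials of degree at most $d$. Warren's theorem with $k=2pL_1$ gives $|\Theta_2|\le\Pi$, and (5.2) follows.

Finally, $L_1/D\le385\,a^pK^{2p+1}x/\varepsilon^2$. Taking logarithms in (5.2) yields

$$x\le C(p)\log(dK/\varepsilon)+2\log x .$$

Since $2\log x\le3x/4$, the proposition follows. $\square$
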